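# The Integer Bridge Problem Is NEXP-Complete, Even on a Fixed Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bridge problem asks for a maximum dynamic flow when the capacity of an arc bounds the total amount of flow on it at any moment. Kinscherff and Hamacher [KH17] proved that the integer version is strongly NP-hard, even for unit capacities. We determine its exact complexity. With binary encoded data, the decision problem is NEXP-complete, already on one fixed acyclic graph. Hence, independently of any conjecture, it is not in NP and has no exact polynomial algorithm. For unit capacities and arbitrary graphs it is PSPACE-complete, even if all transit times are at most 3. For a fixed time horizon $T$ it is polynomial if $T\le4$ and NP-complete if $T\ge5$, even with unit capacities and transit times at most 2. Without the integrality requirement it is EXP-complete, again on a fixed graph. These results hold with and without waiting at nodes. The hardness results carry over to hybrid networks with exactly one bridge on every source-sink path. In contrast, if the whole network has only one bridge and waiting is allowed, the integer problem can be solved in pseudo-polynomial time.

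**Keywords:** Bridge Capacity, Maximum Dynamic Flow, Computational Complexity, Periodic Satisfiability, Evacuation Planning

## 1 Introduction

Dynamic network flows describe how people or vehicles move through a network over time, which makes them a basic model in evacuation planning. In the classical setting, a capacity limits the flow that enters an arc per time step. Ford and Fulkerson [FF58] showed that a maximum dynamic flow can then be obtained by repeating a static flow. So the problem is polynomial, although the time horizon may be exponential in the input size. For a bridge, the relevant limit is instead the load it carries at one moment. We study how much harder the problem becomes under this second kind of capacity.

Let $G=(V,A)$ be a directed graph, possibly with parallel arcs. It has a source $s$ without entering arcs and a sink $d$ without leaving arcs. The other nodes are called *inner*. Each arc $a$ has a positive integer capacity $u(a)$ and a positive integer transit time $\tau(a)$, and is either a *highway* or a *bridge*. Given a time horizon $T$, a flow specifies the amount $f(a,t)\ge0$ entering $a$ at the integer time $t$, where $f(a,t)=0$ unless $0\le t\le T-\tau(a)$. A highway requires $f(a,t)\le u(a)$ for all $t$. A bridge requires

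$$\sum_{t'=t}^{t+\tau(a)-1}f(a,t')\le u(a)\qquad\text{for all }t. \tag{1}$$

The excess of a node is

$$excess_f(v,t)=\sum_{a\in\delta^-(v)}\ \sum_{t'\le t-\tau(a)}f(a,t')-\sum_{a\in\delta^+(v)}\ \sum_{t'\le t}f(a,t').$$

*Without waiting*, the excess of every inner node is always zero. *With waiting*, it is always nonnegative and is zero at time $T$. The value of $f$ is $excess_f(d,T)$.

The *bridge problem* (BP) asks whether there is a feasible flow of value at least a given number $M$. It is *pure* if all arcs are bridges and *hybrid* if both kinds of arcs are allowed. The *integer* BP requires $f$ to be integer, and the *linear* BP does not. Numbers are encoded in binary unless stated otherwise.

Melkonian [Mel07] introduced the BP, proved it weakly NP-hard and formulated it as a linear program of pseudo-polynomial size. Dressler and Skutella [DS11] gave an FPTAS for a fractional model that contains both kinds of capacity. The closest predecessor of this paper is the work of Kinscherff and Hamacher [KH17]. Their Theorem 1 states that the integer pure BP is strongly NP-hard for unit capacities. They also introduced the hybrid problem, solved special cases with one bridge, and proposed a heuristic for networks with at most one bridge per path.

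Two related models have been studied recently. Bhaskar et al. [BEK+25] route trains that must keep the same headway on all arcs. They prove hardness of approximation, but also show that some optimal solution has a description of polynomial size. Kamiyama [Kam26] shows that the classical dynamic flow problem with a cost bound is PP-hard on a fixed graph. We are not aware of a published lower bound beyond NP-hardness for the BP itself.

We give matching upper and lower bounds. The table summarizes them for the pure problem.

| Version | Complexity | Hard already for |
|---|---|---|
| integer | NEXP-complete | one fixed acyclic graph |
| integer, unit capacities | PSPACE-complete | transit times at most 3 |
| integer, fixed $T\ge5$ | NP-complete | unit capacities, transit times at most 2 |
| integer, $T\le4$ | polynomial | – |
| linear | EXP-complete | one fixed acyclic graph |

The third row already contains the hardness theorem of [KH17]. The first and last rows exclude exact polynomial algorithms unconditionally, since $\mathrm{NP}\ne\mathrm{NEXP}$ and $\mathrm{P}\ne\mathrm{EXP}$ by the time hierarchy theorems [AB09].

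Several ideas in the proofs come from earlier work. The complexity of periodic satisfiability was studied by Orlin [Orl85] and by Marathe et al. [MHRS98]. Gottesman and Irani [GI13] obtained NEXP-hardness from fixed local rules, with the input encoded in the size of the system. Dobkin, Lipton and Reiss [DLR79] simulated logic by linear inequalities. Our variable and clause gadgets are in the spirit of Even, Itai and Shamir [EIS76] and of De Loera and Onn [DO06]. What we add is a way to realize such periodic systems by a single commodity in a network whose data do not change over time. Bridges serve both as clocks and as memory, and a counting argument shows that waiting cannot help.

Section 2 proves the classification for the pure problem. Section 3 transfers the lower bounds to hybrid networks and treats networks with a single bridge. Section 4 lists open questions.

## 2 The Pure Bridge Problem

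The following example shows the two ways in which we use constraint (1).

**Example 1**
Suppose that a bridge with $u=1$ and $\tau=3$ must admit $N$ units during the times $0,\dots,3(N-1)$. Then one unit enters at each of the times $0,3,6,\dots$, so the bridge acts as a clock.

Now take a bridge with $u=1$ and $\tau=2$. Suppose that it receives the amounts $\beta(k),0,\alpha(k)\in[0,1]$ at the times $3k,3k+1,3k+2$. Then (1) says exactly that $\alpha(k)+\beta(k+1)\le1$. This bridge passes information from one clock period to the next.

**Theorem 1**
*The following statements hold both with and without waiting.*

*(a) The integer pure BP is NEXP-complete. There is a fixed acyclic graph on which it is already NEXP-complete, the input consisting only of $u$, $\tau$, $T$ and $M$.*

*(b) The integer pure BP with unit capacities is PSPACE-complete, even on acyclic graphs with transit times at most 3.*

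*(c) The integer pure BP is solvable in polynomial time for $T\le4$. For every fixed $T\ge5$ it is NP-complete, even on acyclic graphs with unit capacities and transit times at most 2.*

*(d) The linear pure BP is EXP-complete, already on a fixed acyclic graph.*

We start with the upper bounds. They are stated for the hybrid problem, which includes the pure one.

**Proposition 1**
*With or without waiting, the linear hybrid BP is in EXP and the integer hybrid BP is in NEXP. The integer problem is*

*(i) in PSPACE if the transit times are encoded in unary, or if it is pure and the capacities are encoded in unary;*

*(ii) in NP for fixed $T$, and in P for $T\le4$.*

*Proof.* The constraints form a linear system whose size is polynomial in $T$ and the input size. We can solve it by linear programming, or guess and check an integer solution. This gives the bounds EXP, NEXP and NP.

For (i), guess the values $f(a,t)$ in order of increasing $t$. Store only $t$, the current excesses and, for each arc $a$, the nonzero inflows of the last $\tau(a)$ steps with their times. There are at most $\tau(a)$ such inflows, and at most $u(a)$ if $a$ is a bridge. Hence polynomial space suffices, and Savitch's theorem [AB09] removes the nondeterminism.

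Let $T\le4$. Inner nodes can be visited only at the times $1,\dots,T-1$. We use the time-expanded network on these copies, with single nodes $s$ and $d$, and with holdover arcs if waiting is allowed. Only bridges with $\tau\ge2$ need attention.

A bridge from $s$ to $d$ contributes $u\lfloor T/\tau\rfloor$ and can be removed. A bridge between inner nodes has at most one possible entry time, so its capacity is an ordinary one. Any other bridge has at most two possible entry times, and they are consecutive. Its copies share the tail $s$ or the head $d$, so we can lead them through one additional arc of capacity $u$. What remains is a static maximum flow problem with integer capacities. $\square$

For the lower bounds, we first reduce a periodic transportation problem to the BP. We then express periodic formulas as transportation problems, and finally computations as periodic formulas.

### 2.1 Periodic Transportation Problems

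**Definition 1**
*A* periodic transportation problem *consists of*

- *a bipartite graph $(X\cup Y,E)$, a period $R\ge2$ and a number $N\ge1$ of rounds;*
- *a positive integer capacity $u_e$ and a positive integer window length $\omega_e$ for every edge $e$;*
- *integers $b_v(p)\ge0$ for $v\in X\cup Y$ and $0\le p<R$, not all zero, such that*

$$\sum_{v\in X}b_v(p)=\sum_{w\in Y}b_w(p)\qquad\text{for all }p. \tag{2}$$

*The step $\theta=kR+p$ is called* phase $p$ of round $k$, *where $0\le k<N$. A* schedule *consists of numbers $x_e(\theta)\ge0$ for $e\in E$ and $0\le\theta<RN$ such that*

$$\sum_{e\ni v}x_e(kR+p)=b_v(p)\qquad\text{for all }v,k,p, \tag{3}$$

*and every edge $e$ carries at most $u_e$ in total during any $\omega_e$ consecutive steps.*

Given such a problem, choose an integer $L$ with $L\ge R-1$ and $L\ge\omega_e$ for all $e$. Put $B_v=\max_p b_v(p)$ and

$$T=RN+L+1,\qquad M=RN\sum_{v\in X\cup Y}B_v-N\sum_{p}\sum_{v\in X}b_v(p).$$

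A *connector* of length $\lambda$ is a single arc with transit time $\lambda$ and capacity $M$. It is omitted if $\lambda=0$. If all $u_e$ equal 1, we may instead use *unit connectors*, which are paths of $\lambda$ arcs with $u=\tau=1$.

The network has the nodes $s$, $d$, $X$ and $Y$, joined by the following internally disjoint paths.

- For $v\in X$ there are $B_v$ *entry arcs* $(s,v)$. For $w\in Y$ there are $B_w$ *exit arcs* $(w,d)$. All of them have $u=\tau=1$.
- For each edge $e=vw$ with $v\in X$ there is a *route* from $v$ to $w$. It consists of a bridge with $u=u_e$ and $\tau=\omega_e$, followed by a connector of length $L-\omega_e$.
- For $v\in X$ and each $p$ there are $B_v-b_v(p)$ *drains of phase $p$* from $v$ to $d$. Each consists of a bridge with $u=1$ and $\tau=R$, followed by a connector of length $L-p$.
- For $w\in Y$ and each $p$ there are $B_w-b_w(p)$ *feeds of phase $p$* from $s$ to $w$. Each consists of a connector of length $L+1+p-R$, followed by a bridge with $u=1$ and $\tau=R$.

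We call the bridges named in this list *key arcs*. Every other arc may be declared a bridge or a highway. The network is acyclic, and every $s$-$d$ path contains exactly one key arc. By (2),

$$M=RN\cdot\#\text{entry arcs}+N\cdot\#\text{feeds}=RN\cdot\#\text{exit arcs}+N\cdot\#\text{drains}. \tag{4}$$

**Lemma 1**
*Every schedule yields a feasible flow of value $M$ without waiting. Every feasible flow of value at least $M$, with or without waiting, yields a schedule. Both constructions preserve integrality.*

*Proof.* Define the *local time* corresponding to time $t$ as $t-1$ at the nodes of $X$ and as $t-L-1$ at the nodes of $Y$. Routes have length $L$, so traversing a route without waiting preserves local time.

First let $x$ be a schedule. For each step $\theta=kR+p$, send one unit through every entry arc, every exit arc, every feed of phase $p$ and every drain of phase $p$. Time these units so that they are at their node of $X\cup Y$ at local time $\theta$. Also send $x_e(\theta)$ into the route of $e$ at local time $\theta$.

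All flow starts at time 0 or later and arrives by time $T$. By (3), exactly $B_v$ units enter and leave $v$ at each local time $0,\dots,RN-1$. The key arcs satisfy (1). A single-arc connector carries at most $M$ in total. A unit connector carries at most one unit per step, because it is in series with a key arc of capacity one. So the flow is feasible, and its value is $M$ by (4).

Conversely, let $f$ be a feasible flow of value at least $M$, possibly with waiting. Decompose it into paths of the time-expanded network, which we call *parcels*. For a parcel, let $\sigma$ be the local time at which it reaches its first node of $X\cup Y$. Let $\rho$ be the local time at which it leaves its last such node. Then $\sigma\le\rho$.

A parcel using an entry arc has $\sigma\ge0$. A feed of phase $p$ has length $L+1+p$, so its parcels have $\sigma\ge p$. A parcel using an exit arc has $\rho\le RN-1$. A drain of phase $p$ has length $L+R-p$, so its parcels have $\rho\le R(N-1)+p$. In particular, every parcel satisfies

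$$0\le\sigma\le\rho\le RN-1.$$

An entry arc carries at most one unit for each value of $\sigma$, hence at most $RN$ units. The key arc of a feed is its last arc. So a feed carries at most one unit for any $R$ consecutive values of $\sigma$, hence at most $N$ units. The same bounds hold for exit arcs and drains, with $\rho$ in place of $\sigma$. By (4), all these bounds are attained.

Put $S_p=\sum_{k=0}^{N-1}(kR+p)$. In what follows, sums over parcels are weighted by parcel size. Each entry arc contributes exactly $\sum_pS_p$ to $\sum\sigma$, and each exit arc contributes the same amount to $\sum\rho$.

On a feed of phase $p$, at most $k$ units have $\sigma<kR+p$. If we order its $N$ units by $\sigma$, all of the $(k+1)$-st unit therefore has $\sigma\ge kR+p$. Thus the feed contributes at least $S_p$ to $\sum\sigma$. Equality holds only if exactly one unit has $\sigma=kR+p$ for every $k$. Symmetrically, a drain of phase $p$ contributes at most $S_p$ to $\sum\rho$, with the corresponding condition for equality. Using (2), we obtain

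$$\begin{aligned}
\sum\sigma&\ \ge\ \sum_pS_p\Big(\sum_{v\in X}B_v+\sum_{w\in Y}\big(B_w-b_w(p)\big)\Big)\\
&\ =\ \sum_pS_p\Big(\sum_{w\in Y}B_w+\sum_{v\in X}\big(B_v-b_v(p)\big)\Big)\ \ge\ \sum\rho\ \ge\ \sum\sigma .
\end{aligned}$$

So equality holds throughout. Every parcel has $\sigma=\rho$. Every feed and every drain of phase $p$ carries exactly one unit at each local time $kR+p$, and nothing else.

Let $x_e(\theta)$ be the flow entering the route of $e$ at local time $\theta$. At local time $kR+p$, a node $v\in X$ receives $B_v$ units and passes $B_v-b_v(p)$ of them to drains. The remaining $b_v(p)$ units enter routes. The symmetric count applies to $w\in Y$. This proves (3). The window constraints are the constraints (1) of the key arcs of the routes. $\square$

### 2.2 Periodic Formulas

**Definition 2**
*A* periodic formula *consists of finitely many variables, a set of nonempty clauses, a number $N$ of rounds and a list of* links $(y,z,D)$. *Here $y$ and $z$ are variables, and the* shift $D$ *is an integer with $1\le D\le N$.*

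*A* solution *assigns a value $z(k)\in[0,1]$ to each variable $z$ in each round $0\le k<N$. With $(\neg z)(k)=1-z(k)$, it must satisfy*

$$\sum_{\ell\in C}\ell(k)\ge1\quad\text{for every clause }C\text{ and every round }k,$$

$$z(k+D)=y(k)\quad\text{for every link }(y,z,D)\text{ and }0\le k<N-D.$$

*It is* integer *if all values are 0 or 1.*

To *tie* a variable $z$ to a literal $\ell$ means to add the clauses $\{\neg z,\ell\}$ and $\{z,\neg\ell\}$. They force $z(k)=\ell(k)$ in every solution.

**Lemma 2**
*From a periodic formula one can compute in polynomial time a periodic transportation problem with $R=5$, the same $N$, polynomially bounded $b$ and all $\omega_e<5N$, such that the following hold.*

*(i) It has a schedule if and only if the formula has a solution. It has an integer schedule if and only if the formula has an integer solution.*

*(ii) Its graph and the numbers $b_v(p)$ depend neither on $N$ nor on the shifts.*

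*If all shifts are 1, one can instead achieve (i) with $R=3$, all $u_e=1$ and all $\omega_e\le2$.*

*Proof.* Write $R=2h+1$, where $h=2$ in general and $h=1$ for the last statement. Phase $h$ is set aside for the clauses. Each variable receives one of the other phases, and the original variables receive phase 0.

A *conflict* $(\ell,\ell',D)$ is the condition that $\ell(k)+\ell'(k+D)\le1$ for $0\le k<N-D$. We replace each link $(y,z,D)$ by the two conflicts $(y,\neg z,D)$ and $(\neg y,z,D)$, which together are equivalent to it. For each conflict we add $2h$ new variables.

- If $h=2$, they have the phases $0,1,3,4$ and are tied to $\ell',\neg\ell',\neg\ell,\ell$, respectively.
- If $h=1$, they have the phases $0,2$ and are tied to $\ell',\ell$, respectively.

From now on, the clauses include those used for tying. The graph is built from three kinds of gadgets.

*Variables.* For a variable $z$ of phase $p$, take an even cycle of length at least four whose nodes lie alternately in $X$ and $Y$. Put $b_v(p)=1$ on its nodes, and label its edges alternately with $z$ and $\neg z$. For each occurrence of a literal $\ell\in\{z,\neg z\}$ in a clause, reserve one edge labelled $\neg\ell$. If $z$ is a new variable, reserve one further edge labelled $z$ for its conflict. We choose the reserved edges to form an induced matching. A cycle of length linear in their number suffices for this.

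*Clauses.* For a clause $C=\{\ell_1,\dots,\ell_m\}$, let $v_iw_i$ be the edge reserved for $\ell_i$, with $v_i\in X$. Give it capacity 1 and window length $h+1$, and put $b_{v_i}(h)=b_{w_i}(h)=1$. Add nodes $v_C\in X$ and $w_C\in Y$ with $b_{v_C}(h)=b_{w_C}(h)=m-1$. Add the edges $v_iw_C$ and $v_Cw_i$ for all $i$.

*Conflicts.* Merge the $2h$ edges reserved for a conflict into one edge, by identifying their ends in $X$ and identifying their ends in $Y$. The values $b$ of identified nodes are added. The merged edge has capacity $2D-1$ and window length $5D-3$. For $D=1$ these numbers are 1 and 2.

All other values $b_v(p)$ are zero. All other edges have $u_e=\omega_e=1$. Their window constraints follow from (3), since each of them has an end at which $b\le1$ in every phase. Every gadget contributes equally to both sides of (2). Statement (ii) and the bounds on the data are clear, so it remains to prove (i).

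An edge can be used in phase $p$ only if $b(p)>0$ at both of its ends. For $p\ne h$, these edges are exactly those of the cycles of phase $p$, and these cycles are node-disjoint. So (3) says precisely that for each variable $z$ and each round $k$ there is a number $z(k)\in[0,1]$ with the following property: in the phase of $z$, each edge of its cycle with label $\ell$ carries $\ell(k)$.

Because the reserved edges form induced matchings, only the edges of the clause gadgets can be used in phase $h$. There, (3) says that $v_iw_i$ carries some $\eta_i(k)\in[0,1]$, that $v_iw_C$ and $v_Cw_i$ both carry $1-\eta_i(k)$, and that $\sum_i\eta_i(k)=1$.

Consider the window constraints of $v_iw_i$. This edge carries $1-\ell_i(k)$ at a step $kR+p$ with $p\ne h$, it carries $\eta_i(k)$ at the step $kR+h$, and it is otherwise unused. The two steps of one round differ by at most $h$. Such steps in different rounds differ by at least $h+1$. Hence the window constraints are equivalent to $\eta_i(k)\le\ell_i(k)$ for all $k$. Suitable numbers $\eta_i(k)$ exist if and only if $\sum_i\ell_i(k)\ge1$. They can be chosen integer if the $\ell_i(k)$ are integer.

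Finally, suppose that all clauses hold, and consider the merged edge of a conflict $(\ell,\ell',D)$. If $h=1$, it carries $\ell'(k),0,\ell(k)$ in round $k$. As in Example 1, its window constraints are equivalent to the conflict.

If $h=2$, it carries

$$\ell'(k),\quad1-\ell'(k),\quad0,\quad1-\ell(k),\quad\ell(k)$$

in round $k$, which is two units per round. Since $5D-3<5N$, it suffices to check the windows contained in $\{0,\dots,5N-1\}$. Their loads are as follows.

| First step | Last step | Load |
|---|---|---|
| $5k$ | $5(k+D-1)+1$ | $2D-1$ |
| $5k+1$ | $5(k+D-1)+2$ | $2D-1-\ell'(k)$ |
| $5k+2$ | $5(k+D-1)+3$ | $2D-1-\ell(k+D-1)$ |
| $5k+3$ | $5(k+D-1)+4$ | $2D-1$ |
| $5k+4$ | $5(k+D)$ | $2D-2+\ell(k)+\ell'(k+D)$ |

Only the last load can exceed the capacity $2D-1$, and this window exists exactly when $k<N-D$. So the window constraints are again equivalent to the conflict. $\square$

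### 2.3 Simulating Computations

The next two lemmas adapt the usual encodings of computations by periodic formulas (cf. [Orl85, MHRS98, GI13]). We prove them because we need particular forms of these encodings.

A Boolean circuit of AND and NOT gates is translated into clauses in the standard way. Negation is expressed by literals. A gate $z=\ell\wedge\ell'$ gives the clauses $\{\neg z,\ell\}$, $\{\neg z,\ell'\}$ and $\{z,\neg\ell,\neg\ell'\}$, that is,

$$z\le\ell,\qquad z\le\ell',\qquad z\ge\ell+\ell'-1. \tag{5}$$

Even over $[0,1]$, these inequalities force the correct value of $z$ if both inputs are integer. They also force $z=0$ as soon as one input is zero.

**Lemma 3**
*Let $\Lambda\in\mathrm{NEXP}$ be a language. From a binary word $\xi$ one can compute in polynomial time a periodic formula that has an integer solution if and only if $\xi\in\Lambda$. Only $N$ and the shifts depend on $\xi$. If $\Lambda\in\mathrm{EXP}$, one can also ensure that there is no solution at all for $\xi\notin\Lambda$.*

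*Proof.* Let $K$ be the integer with binary expansion $1\xi$. We write $[P]$ for the truth value, 0 or 1, of a statement $P$.

We use a fixed deterministic one-tape Turing machine. Initially its head is on cell 1, and cell $j\ge0$ contains the pair $([1\le j\le K],\,g(j))$, where the $g(j)$ are arbitrary bits. The machine counts the marked cells to recover $\xi$. It then simulates a nondeterministic exponential-time machine for $\Lambda$, taking the choices from $g(1),g(2),\dots$. It never moves to the left of cell 1.

For a suitable polynomial $q$ and $D=2^{q(|\xi|)}\ge K+3$, the machine halts within $D-2$ steps and stays in the cells $1,\dots,D-2$, for every $g$. It accepts for some $g$ if and only if $\xi\in\Lambda$, and it rejects whenever it does not accept. If $\Lambda\in\mathrm{EXP}$, we let the outcome be independent of $g$. After halting, the configuration remains unchanged.

The *symbol* of a cell is its content, together with the state if the head is on the cell. We encode symbols by bit strings of a fixed length. The next symbol of a cell is a fixed function $\Phi$ of the symbols of its left neighbour, itself and its right neighbour. The content of a neighbour without the head does not affect $\Phi$.

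Put $N=D^2$. For $0\le k\le D$, let $c(k)$ be the initial symbol of cell $k$. For $D<k<N$, let

$$c(k)=\Phi\big(c(k-D-1),\,c(k-D),\,c(k-D+1)\big). \tag{6}$$

Write $k=iD+j$ with $0\le j<D$. We claim that $c(k)$ is the symbol of cell $j$ after $i$ steps if $1\le j\le D-2$, and that $c(k)$ contains no head if $j\in\{0,D-1\}$. This holds for $k\le D$, and we proceed by induction on $k$.

If $1\le j\le D-2$, the arguments in (6) are the correct symbols after $i-1$ steps, except possibly for the content of a neighbour without the head. So $c(k)$ is correct. If $j\in\{0,D-1\}$, the only argument that can contain the head is the symbol of cell 1, as right neighbour, or of cell $D-2$, as left neighbour. The head never moves left from cell 1 or right from cell $D-2$, so $c(k)$ contains no head. The claim follows. In particular, the machine rejects if and only if some $c(k)$ contains the rejecting state.

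We now describe the formula. It has variables $\mathbf0$ and $\mathbf1$, fixed to these values by unit clauses. For each of the four numbers $j=1,\,2,\,K+1,\,D+1$ it has a variable $F_j$ with the links

$$(\mathbf0,F_j,j)\qquad\text{and}\qquad(F_j,\mathbf1,N-j).$$

The first link forces $F_j(k)=0$ for $k\ge j$, and the second forces $F_j(k)=1$ for $k<j$. Thus $F_j(k)=[k<j]$ in every solution. These four variables determine $[k=1]$, $[1\le k\le K]$ and $[k\le D]$.

There is also a variable $g$, and there are four blocks of variables $c,c^-,c^0,c^+$, each large enough to hold a symbol. The bits of $c$ are linked to the corresponding bits of $c^-,c^0,c^+$ with the shifts $D+1,D,D-1$, respectively.

A fixed circuit first takes the AND of each bit of $c^-,c^0,c^+$ with $\neg F_{D+1}$. From these masked bits, from $g$ and from the $F_j$, it computes the initial symbol if $F_{D+1}=1$, and the value of $\Phi$ otherwise. We tie $c$ to this output. A further output tests for the rejecting state and is set to zero by a unit clause. If $\Lambda\in\mathrm{EXP}$, we add the clause $\{\neg g\}$. Only $N$ and the shifts depend on $\xi$.

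If $\xi\in\Lambda$, an accepting computation gives an integer solution. Here we set the values of $c^-,c^0,c^+$ to zero in the rounds where no link prescribes them.

Conversely, take any solution in which $g$ is integer. For $k\le D$ the masked bits are zero by (5), so $c(k)$ is the initial symbol of cell $k$. For $k>D$ all three groups of links apply. Induction and (5) show that $c(k)$ is integer and satisfies (6). The rejecting state does not occur, so $\xi\in\Lambda$. If $\Lambda\in\mathrm{EXP}$, then $g=0$ in every solution, and this argument applies to all solutions. $\square$

**Lemma 4**
*Let $\Lambda\in\mathrm{PSPACE}$. From a word $\xi$ one can compute in polynomial time a periodic formula with all shifts equal to 1 that has an integer solution if and only if $\xi\in\Lambda$.*

*Proof.* Encode the configurations of a deterministic polynomial-space machine deciding $\Lambda$ by $n$ bits, with $n$ polynomial in $|\xi|$. Let $\gamma_0$ be the initial configuration. Let $\Psi$ be a circuit of polynomial size that computes the next configuration and leaves halting configurations unchanged. The machine halts within $2^n$ steps.

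Take blocks $\gamma,\gamma'$ of $n$ variables, and blocks $\kappa,\kappa'$ of $n+1$ variables representing nonnegative integers. Using circuits, we require in every round that

- $\kappa'=\kappa+1$, without overflow;
- $\gamma=\gamma_0$ if $\kappa=0$;
- $\gamma'=\Psi(\gamma)$, and $\gamma$ is not rejecting.

Link $\kappa'$ to $\kappa$ and $\gamma'$ to $\gamma$ with shift 1, and put $N=2^{n+1}-1$.

In an integer solution, $\kappa(0)+N=\kappa'(N-1)\le2^{n+1}-1$. Hence $\kappa(0)=0$, and $\gamma(k)$ is the configuration after $k$ steps. The machine therefore does not reject, so $\xi\in\Lambda$. Conversely, an accepting computation together with $\kappa(k)=k$ gives an integer solution. $\square$

### 2.4 Proof of Theorem 1

The upper bounds are contained in Proposition 1. For the lower bounds, we declare all arcs in the network of Lemma 1 to be bridges. That lemma covers the models with and without waiting at the same time.

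*Parts (a) and (d).* Fix an NEXP-complete language for (a) and an EXP-complete language for (d). Apply Lemma 3, then Lemma 2 with $R=5$, and then Lemma 1 with $L=5N$ and single-arc connectors. All numbers have polynomially many bits.

All connectors have positive length, so none is omitted. Thus the graph of the network depends only on the bipartite graph and on $b$. By Lemmas 2 and 3, these do not depend on the input word. In (a), an integer flow of value at least $M$ exists exactly for the words of the language. In (d), the same holds for arbitrary flows.

*Part (b).* Apply Lemma 4 to a PSPACE-complete language. Then apply Lemma 2 with $R=3$, and Lemma 1 with $L=2$ and unit connectors. The network has polynomial size, all capacities are 1, and all transit times are at most 3.

*Part (c).* We use the theorem of Dürr, Guíñez and Matamala [DGM12] that the following *3-color tomography problem* is NP-hard. For every row and every column $v$ of a grid we are given numbers $b_v(0)$ and $b_v(1)$, each bounded by the side lengths of the grid. For each $p\in\{0,1\}$, the total over the rows equals the total over the columns. The question is whether there are disjoint sets of cells $E_0,E_1$ such that every row or column $v$ contains exactly $b_v(p)$ cells of $E_p$.

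Let $X$ be the set of rows, $Y$ the set of columns, and $E$ the set of cells. Put $R=2$, $N=1$, $u_e=1$ and $\omega_e=2$. The integer schedules are exactly the solutions of the tomography instance. For a fixed $T\ge5$, apply Lemma 1 with $L=T-3$ and unit connectors. The resulting horizon is $RN+L+1=T$, all capacities are 1, and all transit times are at most 2. $\square$

## 3 The Integer Hybrid Bridge Problem

Most arcs of a street network are highways, so it is natural to hope that few bridges make the problem easier. The heuristic of [KH17] is designed for networks with at most one bridge on each path. This class already has the full complexity of the general problem.

**Theorem 2**
*Consider acyclic hybrid networks in which every $s$-$d$ path contains exactly one bridge. The following statements hold both with and without waiting.*

*(a) There is a fixed graph of this kind, with a fixed set of bridges and at most four arcs on each $s$-$d$ path, on which the integer BP is NEXP-complete. There is also such a graph on which the linear BP is EXP-complete.*

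*(b) With unit capacities and transit times at most 3, the integer BP is PSPACE-complete.*

*(c) With unit capacities, transit times at most 2 and any fixed $T\ge5$, the integer BP is NP-complete.*

*Proof.* Use the reductions of Section 2.4, but declare only the key arcs to be bridges. Lemma 1 still applies, and every $s$-$d$ path contains exactly one key arc. With single-arc connectors, such a path has at most four arcs. The upper bounds follow from Proposition 1. $\square$

The situation changes if the entire network has only one bridge and waiting is allowed. Theorem 2 of [KH17] gives a pseudo-polynomial algorithm when this bridge is at the end of the network. The next result allows it to be anywhere.

**Theorem 3**
*Suppose that the network has exactly one bridge and that waiting is allowed. Then the maximum value of an integer flow equals the maximum value of the linear problem, rounded down. An optimal integer flow can be computed in time polynomial in $T$ and the input size.*

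*Proof.* Let $a=(v,w)$ be the bridge, and write $\tau=\tau(a)$. Solve the linear program, and let $M$ be its optimal value rounded down. Scale an optimal flow to obtain a feasible flow $f$ of value $M$. Put $Z(t)=\sum_{t'\le t}f(a,t')$.

Consider the time-expanded network of the highway arcs. It has nodes $y_t$ for $y\in V$ and $0\le t\le T$, and holdover arcs $(y_t,y_{t+1})$ of infinite capacity at all nodes. Place a supply $M$ at $s_0$ and a demand $M$ at $d_T$. For $0\le t\le T-\tau$, place a demand $Z(t)-Z(t-1)$ at $v_t$ and an equal supply at $w_{t+\tau}$. The static flows meeting these supplies and demands correspond to the dynamic flows of value $M$ with cumulative bridge inflow $Z$.

By the max-flow min-cut theorem [AMO93], such a static flow exists if and only if the net supply of every node set is at most the capacity of its leaving arcs. Only sets without a leaving holdover arc matter. They have the form $\{y_t:t\ge\alpha_y\}$ with $0\le\alpha_y\le T+1$. The net supply of such a set is

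$$\varepsilon M+Z(\alpha_v-1)-Z(\alpha_w-\tau-1),$$

where $\varepsilon\in\{-1,0,1\}$ depends only on the set.

Thus every cut condition bounds a difference $Z(t)-Z(t')$ from above by an integer. The same is true of the bridge constraints and of the monotonicity of $Z$. All these inequalities remain valid when $Z$ is replaced by $\lfloor Z\rfloor$. The conditions $Z(t)=0$ for $t<0$ and $Z(t)=Z(T-\tau)$ for $t\ge T-\tau$ are preserved as well.

The static problem for $\lfloor Z\rfloor$ is therefore feasible and has integer data. One maximum flow computation gives an integer solution, and hence a feasible integer dynamic flow of value $M$. No integer flow can have a larger value. $\square$

## 4 Conclusion

Replacing inflow capacities by bridge capacities turns the polynomial maximum dynamic flow problem into an NEXP-complete problem for integer flows and an EXP-complete problem for fractional flows. Neither fixing the graph nor allowing only one bridge per path avoids this. With unit capacities the integer pure problem is PSPACE-complete, and its NP-hardness begins exactly at time horizon 5.

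Three questions remain open. First, for unit capacities and transit times at most 2, our results only show that the integer problem is NP-hard and in PSPACE. Second, our fixed graphs encode Turing machines and are large, so it would be interesting to know how few bridges suffice for NEXP-hardness. Third, all our lower bounds concern exact solutions, and they do not determine how well the integer problem can be approximated.
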